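# Sharp Condition Number Exponents for the First Stage of Local Convergence of Greedy SR1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy SR1 methods have a superlinear rate that does not involve the condition number $\kappa$, but this rate applies only after a slower first stage. We determine how the length of that stage depends on $\kappa$. Let the objective be strongly convex, $L$-smooth and $M$-strongly self-concordant on $\mathbb R^n$, and let the initial matrix be $LI$. Put $\Lambda=M\lambda_0$, where $\lambda_0$ is the initial local gradient norm, and assume $\Lambda\le 1/(100\sqrt{n\ln(n\kappa)})$. In each fixed dimension $n\ge3$, with the standard correction and up to powers of $\ln\kappa$, the worst-case length is $1+(\kappa\Lambda)^{1/2}$ for the greedy rules of Rodomanov–Nesterov, Lin–Ye–Zhang and Xia–Wu. For cyclic coordinate directions it is $1+(\kappa\Lambda)^{1/3}$, and no choice of coordinate directions does better. For the last two greedy rules, the lower bound persists when the correction is reduced or removed. It also holds for the Trust Region method of Xia and Wu when feasible Quasi-Newton steps are taken.

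**Keywords:** lower bound; Greedy SR1 method; condition number; correction technique; Trust Region method.

## 1. Introduction

### 1.1. Background

The problem studied here is

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $n\ge2$, $f$ is twice continuously differentiable, and for all $x,y,z,w$,

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \nabla^2f(y)-\nabla^2f(x)\preceq M\|y-x\|_z\nabla^2f(w).\tag{2}$$

Here $\|h\|_z^2=h^T\nabla^2f(z)h$, $\mu>0$, $M>0$ and $\kappa=L/\mu\ge2$. The second condition is strong self-concordance [2].

The SR1 update of $B$ towards $G$ along $s$ is

$$SR1(G,B,s)=B-\frac{(B-G)ss^T(B-G)}{s^T(B-G)s},$$

with $B$ left unchanged if the denominator vanishes. The methods under study start from $B_0=LI$ and iterate

$$\begin{aligned}x_{k+1}&=x_k-B_k^{-1}\nabla f(x_k),& r_k&=\|x_{k+1}-x_k\|_{x_k},\\ \tilde B_k&=(1+\delta_kr_k)B_k,& B_{k+1}&=SR1(\nabla^2f(x_{k+1}),\tilde B_k,s_k).\end{aligned}\tag{3}$$

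The standard correction is $\delta_k=M$. Write $G=\nabla^2f(x_{k+1})$ and $R=\tilde B_k-G$. A greedy rule takes the coordinate vector $s_k=e_i$ of largest score, and three scores have been used:

$$\text{(RN)}\ \ \frac{R_{ii}}{G_{ii}},\qquad \text{(LYZ)}\ \ R_{ii},\qquad \text{(XW)}\ \ \frac{\|Re_i\|^2}{R_{ii}}.$$

Ties are arbitrary, and $0/0=0$. The cyclic rule uses $e_1,\dots,e_n$ in turn.

Rodomanov and Nesterov [2] introduced (RN) and showed that superlinear convergence starts within $O(n\kappa\ln(n\kappa))$ iterations. For (LYZ) and for random directions, Lin, Ye and Zhang [3] obtained a superlinear rate free of $\kappa$, after $O((n+\kappa)\ln(n\kappa))$ iterations. Both results are local, in a region $M\lambda_0=O(1/\kappa)$. Block versions appear in [4].

Xia and Wu [1] analyzed (XW), a score also mentioned in [3]. Following the work of Ji and Dai [5] on the PSB update, they placed it in a Trust Region method, GR-SR1-TR. They argue that the standard correction slows the method down, and they choose its coefficient adaptively. Their Theorem 3.3 states that successive gradient norms have ratio $O((1-1/n)^{k/2})$, with an unspecified constant.

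Other directions behave differently. The local rate of classical BFGS depends on $\kappa$ only through $n\ln\kappa$ [6], and SR1 with secant directions is analyzed in [7]. A recent BFGS method based on generalized eigenvectors becomes superlinear globally after $\tilde O(n+\kappa)$ iterations [8].

The closest lower bound known to us concerns a fixed matrix: greedy diagonal pivoting can spend its steps on unimportant coordinates [9, Theorem B.2]. That effect ends after $n$ steps. We know of no earlier lower bound for the first stage of (3) that grows with $\kappa$ in fixed dimension.

### 1.2. Contributions

Let $\lambda_k$ be the local gradient norm at $x_k$, and put $\Lambda=M\lambda_0$, $\ell=\ln(n\kappa)$ and $q=\sqrt{1-1/n}$. Throughout the paper we assume

$$0<\Lambda\le\frac1{100\sqrt{n\ell}}.\tag{4}$$

We measure the first stage in two ways:

$$N=\min\{k:\lambda_k\le\lambda_0/2\},\qquad K=\min\{j\ge0:\lambda_{k+1}\le\tfrac12q^{k-j}\lambda_k\text{ for all }k\ge j\}.$$

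In every case considered, $N\le K+2$ by Lemma 2.2. So the lower and upper bounds in Table 1 can be compared directly.

**Table 1.** Worst-case length of the first stage under (4), with $\delta_k=M$.

| Directions | Lower bound on $N$ | Upper bound on $K$ |
|---|---|---|
| (XW) | $\Omega(\sqrt{n\kappa\Lambda})$ | $O(n\ell+n\ell^{3/4}\sqrt{\kappa\Lambda})$ |
| (LYZ) | $\Omega(\sqrt{n\kappa\Lambda})$ | $O(n\ell+n^{5/4}\ell^{3/4}\sqrt{\kappa\Lambda})$ |
| (RN) | $\Omega(\sqrt{\kappa\Lambda})$ | $O(n\ell+n^{5/4}\ell^{3/4}\sqrt{\kappa\Lambda})$ |
| Cyclic | $\Omega((n^2\kappa\Lambda)^{1/3})$ | $O(n\ell+n^{5/6}\ell^{1/2}(\kappa\Lambda)^{1/3})$ |

The greedy lower bounds assume $n\ge3$, and the first two also assume $\kappa\ge n$. The last lower bound assumes $\kappa\Lambda\ge n^4$. There are three consequences.

1. *A smaller correction cannot remove the first stage.* The lower bounds for (XW) and (LYZ) hold for all $\delta_k\in[0,M]$.
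2. *A better coordinate rule can lower the exponent from $1/2$ to $1/3$, and no further.* The last lower bound holds on a single instance for every sequence of coordinate directions. For $n\ge4$, Gaussian directions also obey a lower bound with exponent $1/3$, with constant probability.
3. *The polynomial dependence on $\kappa$ in [2,3] can be removed near the solution.* If (4) holds and $\Lambda\le1/\kappa$, all three greedy rules have $K=O(n^{5/4}\ell)$.

The exponents of $\kappa\Lambda$ match. The powers of $n$ and $\ell$ do not.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_A^2=h^TAh$. Let $x_*$ be the minimizer, and set

$$\begin{gathered}g_k=\nabla f(x_k),\quad G_k=\nabla^2f(x_k),\quad d_k=x_{k+1}-x_k,\quad F_k=f(x_k)-f(x_*),\\ \lambda_k^2=g_k^TG_k^{-1}g_k,\quad \psi_k=g_k^TB_k^{-1}g_k,\quad \varepsilon_k=\delta_kr_k,\quad S=M\sum_{k\ge0}r_k.\end{gathered}$$

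The matrix differences are $R_k=B_k-G_k$ and $\tilde R_k=\tilde B_k-G_{k+1}$. For invertible $X$, $\operatorname{adj}X=(\det X)X^{-1}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. If some $g_k$ vanishes, sums over steps end there.

## 2. Accumulation of matrix differences

This section describes how the errors introduced at successive steps accumulate, and bounds their total size.

By (2), with $r=\|y-x\|_x$,

$$(1+Mr)^{-1}\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1+Mr)\nabla^2f(x).\tag{5}$$

If $\tilde R_k\succeq0$, minimizing a quadratic in one variable gives the classical formula for a Schur complement [10],

$$w^TR_{k+1}w=\min_t\,(w-ts_k)^T\tilde R_k(w-ts_k).\tag{6}$$

In particular, $0\preceq R_{k+1}\preceq\tilde R_k$ and $R_{k+1}s_k=0$. When $\delta_k=M$, (5) yields

$$\tilde R_k=(1+\varepsilon_k)R_k+E_k,\qquad 0\preceq E_k:=(1+\varepsilon_k)G_k-G_{k+1}\preceq2\varepsilon_kG_k.\tag{7}$$

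Thus the standard correction keeps every $\tilde R_k$ positive semidefinite.

Call $(w_i,\dots,w_k)$ a *chain* if $w_{j+1}-w_j\in\mathbb Rs_j$ for $i\le j<k$. Its *cost* is

$$V=w_i^TR_iw_i+\sum_{j=i}^{k-1}w_j^TE_jw_j.$$

The next lemma is a form of the duality between filtering and linear-quadratic control [11].

**Lemma 2.1:** *Let $\delta_j=M$ for all $j$, and fix $i\le k$ and $w$. Some chain ending at $w_k=w$ has $V\le w^TR_kw$. Every such chain has $w^TR_kw\le e^SV$.*

**Proof:** By (6) and (7),

$$w^TR_{j+1}w=\min_{v\in w+\mathbb Rs_j}\big[(1+\varepsilon_j)v^TR_jv+v^TE_jv\big].$$

Apply this for $j=k-1,\dots,i$. Every product of factors $1+\varepsilon_j$ that appears lies in $[1,e^S]$. □

The usual linear rate only gives $S=O(\kappa\Lambda)$. We obtain a much smaller bound that holds for arbitrary directions. Determinant potentials for Quasi-Newton methods are used in [6,12], and path lengths of gradient descent are studied in [13].

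**Lemma 2.2:** *Suppose $0\le\delta_k\le M$ and $\tilde R_k\succeq0$ for all $k$. Then $G_j\preceq1.1G_k$ and $r_k\le\lambda_k\le\sqrt2\lambda_0$ for all $j,k$. Moreover,*

$$\frac{\lambda_k^2}3\le F_k\le\frac{2\lambda_k^2}3,\qquad F_k-F_{k+1}\ge\frac{1-Mr_k}2\psi_k\ge\frac{\psi_k}3,\tag{8}$$

$$S\le5\Lambda\sqrt{n\ell}\le\frac1{20}.\tag{9}$$

**Proof:** If $f(y)\le f(x_0)$ and $r=\|y-x_0\|_{x_0}$, then (5) gives $0\ge-\lambda_0r+r^2/(2+2Mr)$. Since $\Lambda\le1/100$, we get $r\le3\lambda_0$. Hence all Hessians on this convex level set lie between $G_0/1.03$ and $1.03G_0$.

For $x_k$ in the level set, the integral Taylor formulas at $x_*$ give $1.03^{-4}\le2F_k/\lambda_k^2\le1.03^4$. This proves the first part of (8), and so $\lambda_k\le\sqrt2\lambda_0$. Since $B_k\succeq G_k$, we have $r_k^2\le\psi_k\le\lambda_k^2$ and $Mr_k\le0.015$. By (5),

$$F_{k+1}\le F_k-\psi_k+\tfrac12(1+Mr_k)r_k^2.$$

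This proves the rest of (8) and keeps $x_{k+1}$ in the level set.

For (9), let $J=\int_0^1\nabla^2f(x_k+td_k)\,dt$. Then $g_{k+1}=g_k+Jd_k$ and $J\preceq(1+Mr_k)B_k$, so

$$g_{k+1}^TB_k^{-1}g_{k+1}\le\psi_k-(1-Mr_k)d_k^TJd_k\le\psi_k-r_k^2/2.$$

Simultaneous diagonalization shows that $0\prec X\preceq Y$ implies $\operatorname{adj}X\preceq\operatorname{adj}Y$. Put $\Phi_k=g_k^T(\operatorname{adj}B_k)g_k$ and $\zeta_k=r_k^2/\psi_k\le1$. From $G_k\preceq B_k$ and $B_{k+1}\preceq(1+Mr_k)B_k$ we obtain

$$\Phi_{k+1}\le\Phi_ke^{nMr_k-\zeta_k/2},\qquad \Phi_k\ge\mu^n\lambda_k^2,\qquad \Phi_0\le L^n\lambda_0^2.$$

Assume inductively that $M\sum_{j<k}r_j\le1$. Then for $i\le k$,

$$\sum_{j\le i}\zeta_j\le1+2n+2n\ln\kappa+2\ln(2F_0/F_i).$$

For $t\in(0,1)$, the indices with $F_j>t^2F_0$ form an initial segment. Integrating over $t$ gives

$$\sum_{j\le k}\zeta_j\sqrt{F_j/F_0}\le1+2n+2n\ln\kappa+2\int_0^1\ln\frac2{t^2}\,dt\le5n\ell.$$

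On the other hand, (8) gives

$$\sum_j\psi_j\sqrt{F_0/F_j}\le6\sqrt{F_0}\sum_j\big(\sqrt{F_j}-\sqrt{F_{j+1}}\big)\le4\lambda_0^2.$$

Since $r_j^2=\zeta_j\psi_j$, the Cauchy–Schwarz inequality yields $M\sum_{j\le k}r_j\le\Lambda\sqrt{20n\ell}\le1/20$. This closes the induction. □

## 3. Lower bounds for Greedy SR1 with Trust Region

In this section $n,\kappa,M,\Lambda$ are prescribed subject to (4). An *instance* is a function satisfying (2) with $L/\mu=\kappa$, together with a point $x_0$ at which $M\lambda_0=\Lambda$.

### 3.1. The Trust Region framework

GR-SR1-TR adds two devices to (3) with the rule (XW). It restricts each step to a ball of radius $\Delta_k$. It also increases the correction coefficient whenever the test

$$(s_k^T\tilde R_ks_k)(s_k^T\tilde R_k^3s_k)\ge(s_k^T\tilde R_k^2s_k)^2$$

fails. This is condition (18) of [1] with denominators cleared. We assume that the subproblem solver returns $-B_k^{-1}g_k$ whenever this step is feasible.

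**Lemma 3.1:** *Suppose that (3) with (XW) and a constant coefficient $\delta\in[0,M]$ has $\tilde R_k\succeq0$ for all $k$. Let $\Delta_0\ge2\lambda_0/\sqrt\mu$. Then GR-SR1-TR with initial coefficient $\delta$ generates the same iterates in either of these cases:*

*(a) $f$ is quadratic along every step;*

*(b) the thresholds for accepting a step and for not reducing the radius are at most $0.98$.*

**Proof:** By Lemma 2.2, $\|d_k\|\le r_k/\sqrt\mu<\Delta_0$. The predicted decrease is $\psi_k/2$. In case (a) the actual decrease is $\psi_k-r_k^2/2$, so the trust ratio is at least one. In general it is at least $1-Mr_k>0.98$, by (8). Thus all steps are accepted and the radius never shrinks. The test always holds, by the Cauchy–Schwarz inequality. □

Replacing $f(x)$ by $f(ax)$ and $x_0$ by $x_0/a$ multiplies $\mu$ and $L$ by $a^2$. It leaves $\kappa$, $M$, all $\lambda_k$ and the greedy choices unchanged. So the examples below can be scaled to fit any prescribed $\Delta_0$.

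The examples rest on the following balance. If $B_k$ overestimates a curvature $\mu$ by a factor $\theta$, then steps in that direction have local length about $\lambda_0/\theta$. Each step creates an error of size about $L\Lambda/\theta$ in the directions of large curvature. These new errors hide the error $\theta\mu$ as long as $\theta^2$ is small compared with $\kappa\Lambda$.

### 3.2. The standard correction

Let $\delta_k=M$, $L=1$ and $\mu=1/\kappa$. For a unit vector $u$ and $\mu\le\eta\le1/100$, consider

$$P=I-uu^T,\quad A=(1-\eta)P+\mu uu^T,\quad f(x)=\tfrac12x^TAx,\quad x_0=\lambda_0\sqrt\kappa\,u.\tag{10}$$

This function satisfies (2) for every $M>0$. Since its Hessian is constant, the results of this subsection measure the cost of the correction itself.

Put $c(v)=|u^Tv|/\|Pv\|$ and $h_k=\mu\,u^TB_k^{-1}u$, so that $h_0=\mu$. For a chain, write $\alpha_j=u^Tw_j$ and $p_j=\|Pw_j\|$. If $w_j=w_i$ or $c(w_j-w_i)\le\bar c$, then

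$$|\alpha_j-\alpha_i|\le\bar c\,(p_i+p_j).\tag{11}$$

**Lemma 3.2:** *Consider (10) with arbitrary directions, and let $\theta\ge\max\{1,\eta\kappa/c(s_0)^2\}$.*

*(a) $B_k\preceq4\theta A$ for $k\ge1$, and $\varepsilon_k\ge\Lambda/(8\theta)$ for $1\le k<N$.*

*(b) $N$ is finite, and $\sum_{k<N}h_k\ge1/3$.*

*(c) Let $1\le k<N$. If every chain $(w_0,\dots,w_k)$ satisfies $|\alpha_k|\le|\alpha_0|+\sum_{j=0}^ka_jp_j$, then*

$$h_k\le2\mu+\frac{\mu a_0^2}\eta+\frac{16\theta}{\kappa\Lambda}\sum_{j=1}^ka_j^2.\tag{12}$$

**Proof:** (a) We have $\varepsilon_0=\mu\Lambda\le\eta/100$, so $\tilde R_0$ is at most $1.01\eta I$ on $u^\perp$. Given $w$, put $\alpha=u^Tw$. The vector $w-\alpha s_0/(u^Ts_0)$ lies in $u^\perp$ and has squared norm at most $2\|Pw\|^2+2\alpha^2/c(s_0)^2$. By (6), $R_1\preceq2.02\theta A$.

By (9), $B_k\preceq e^SB_1\preceq4\theta A$. Therefore $r_k\ge\psi_k/\lambda_k\ge\lambda_k/(4\theta)$, which gives the bound on $\varepsilon_k$.

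(b) Finiteness follows from (a) and (9). For a quadratic, $\lambda_k^2-\lambda_{k+1}^2=2\psi_k-r_k^2\ge\psi_k$. Also $g_0^TB_k^{-1}g_0=\lambda_0^2h_k$. Hence

$$\lambda_0(\lambda_0-\lambda_N)\le g_0^T(x_0-x_N)=\sum_{k<N}g_0^TB_k^{-1}g_k\le\lambda_0\Big(\sum_{k<N}h_k\Big)^{1/2}(\lambda_0^2-\lambda_N^2)^{1/2}.$$

So the sum is at least $(\lambda_0-\lambda_N)/(\lambda_0+\lambda_N)\ge1/3$.

(c) Here $E_j=\varepsilon_jA$, $A\succeq P/2$ and $R_0\succeq uu^T/2+\eta P$. By Lemma 2.1 and (a), every $w$ is the end of a chain with

$$w^TB_kw=w^TR_kw+\|w\|_A^2\ge\frac{\alpha_0^2}2+\eta p_0^2+\frac\Lambda{16\theta}\sum_{j=1}^kp_j^2.$$

Apply the Cauchy–Schwarz inequality to the bound on $|\alpha_k|$, and use $u^TB_k^{-1}u=\max_{w\ne0}(u^Tw)^2/w^TB_kw$. □

**Theorem 3.1:** *Let $\delta_k=M$ and $\kappa\Lambda\ge n^4$. There is a quadratic instance on which every sequence of coordinate directions has*

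$$N\ge\frac{(n^2\kappa\Lambda)^{1/3}}{2000}.$$

**Proof:** Take $u=(1,\dots,1)^T/\sqrt n$, $\theta=(n^2\kappa\Lambda)^{1/3}$ and $\eta=\theta/(n\kappa)$. Then $n^2\le\theta\le\kappa\Lambda$ and $c(s_0)^2=1/(n-1)$, so Lemma 3.2 applies.

Let $m=\lfloor n/2\rfloor\ge n/3$. A nonzero vector $v$ with at most $m$ nonzero entries has $c(v)^2\le m/(n-m)\le1$. So (11) holds with $\bar c=1$ whenever $|i-j|\le m$.

For $k\ge2$, pass from index $1$ to index $k$ through the intermediate indices of one residue class modulo $m$. Average over the $m$ classes, and include the step from $0$ to $1$. This gives

$$|\alpha_k|\le|\alpha_0|+\frac{p_0}{\sqrt{n-1}}+2p_1+p_k+\frac2m\sum_{1<j<k}p_j.$$

For $k=1$ we use the same $a_0$ and $a_1=1$.

Suppose $N\le\theta$, since otherwise there is nothing to prove. For $1\le k<N$ we have $\sum_{j\ge1}a_j^2\le5+36k/n^2\le41\theta/n^2$. Thus (12) gives $h_k\le660/\theta$, which also holds for $k=0$. Lemma 3.2(b) yields $N\ge\theta/1980$. □

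The same argument covers the random SR1 method of [3].

**Theorem 3.2:** *Let $\delta_k=M$, $n\ge4$ and $\kappa\Lambda\ge n^4$. There is a quadratic instance on which independent standard Gaussian directions have $N=\Omega((n\kappa\Lambda)^{1/3})$ with probability at least $0.7$.*

**Proof:** Take any unit vector $u$, and put $T=(n\kappa\Lambda)^{1/3}$ and $\eta=T/(n\kappa)$. Each $c_j=c(s_j)$ is distributed as $|Z|/\chi_{n-1}$, where $Z$ is standard normal and independent of $\chi_{n-1}$. Hence $\mathbb Ec_j^2=1/(n-3)\le4/n$, and

$$\mathbb P\Big(c_0<\frac1{10\sqrt n}\Big)\le\frac{\mathbb E\chi_{n-1}}{10\sqrt n}\le0.1.$$

Together with Markov's inequality, this shows that with probability at least $0.7$,

$$\frac1{100n}\le c_0^2\le\frac{40}n,\qquad \sum_{j<T}c_j^2\le\frac{80T}n.$$

On this event Lemma 3.2 applies with $\theta=100T$. By (11), $|\alpha_k|\le|\alpha_0|+\sum_{j<k}c_j(p_j+p_{j+1})$. If $N\le T$, then for $1\le k<N$ we have $a_0^2\le40/n$ and $\sum_{j\ge1}a_j^2\le320T/n$. So (12) gives $h_k=O(1/T)$, and Lemma 3.2(b) finishes the proof. □

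For a greedy rule the exponent rises to $1/2$, because a necessary coordinate can be ignored.

**Theorem 3.3:** *Let $\delta_k=M$ and $n\ge3$. There is a quadratic instance on which (RN) has $N\ge\sqrt{\kappa\Lambda}/900$.*

**Proof:** Put $\theta=\sqrt{\kappa\Lambda}/100$. Since $N\ge1$, we may assume $\theta\ge1$. Take $\eta=\theta\mu$ and $u=(1,1,2,0,\dots,0)^T/\sqrt6$. Then

$$A_{11}=A_{22}\ge0.82,\qquad |A_{12}|\le1/6,\qquad 0.4A_{22}\le A_{33}\le0.34.$$

The smallest diagonal entry is $A_{33}$, so $s_0=e_3$ and $c(s_0)^2=2$. Lemma 3.2 gives $u^TR_ku\le4\eta$ for $k\ge1$, and $\varepsilon_k\ge1250\eta$ for $1\le k<N$.

We claim that $s_k\ne e_3$ for $1\le k<N$. The leading $3\times3$ block is decoupled from the other coordinates. Neither a correction nor an update outside that block changes the order of the ratios $B_{ii}/A_{ii}$ for $i\le3$. So it suffices to show inductively that, just after each update in the block, coordinate $3$ does not maximize these ratios.

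After step $0$ this holds because $(R_1)_{33}=0<(R_1)_{11}$. Consider a later update in the block, at a step $k<N$. By induction and symmetry we may suppose that it uses $e_1$. Put $R=R_{k+1}$. Since $\tilde R_k\succeq\varepsilon_kA$, (6) gives

$$R_{22}\ge\varepsilon_k(A_{22}-A_{12}^2/A_{11})\ge875\eta.$$

From $2e_3=\sqrt6u-e_1-e_2$ and $Re_1=0$ we get

$$2\sqrt{R_{33}}\le\sqrt{24\eta}+\sqrt{R_{22}}\le1.2\sqrt{R_{22}}.$$

Therefore $R_{33}/A_{33}<R_{22}/A_{22}$, which proves the claim.

For $1\le k<N$, every chain now has $w_k-w_1\in e_3^\perp$, where $c(\cdot)\le1$. By (11) we may take $a_0=\sqrt2$ and $\sum_{j\ge1}a_j^2\le(1+\sqrt2)^2+1<7$. Then (12) gives $h_k\le3/\theta$, and so $N\ge\theta/9$. □

### 3.3. Reduced corrections

In the next example the Hessian decreases along the iterates. The condition $\tilde R_k\succeq0$ then holds without any correction, and the change of the Hessian alone misleads the greedy rule.

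**Theorem 3.4:** *Let $n\ge3$ and $\kappa\ge n$. There is an instance on which both (XW) and (LYZ), with any coefficients $\delta_k\in[0,M]$, have*

$$N=\Omega(\sqrt{n\kappa\Lambda}).$$

*In all these runs, $\tilde R_k\succeq0$ and $f$ is quadratic along every step.*

**Proof:** *Step 1: the function.* Put $m=n-2$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and define

$$\phi(t,y)=\tfrac12t\|y\|^2\chi(t^2+\|y\|^2),\qquad t\in\mathbb R,\ y\in\mathbb R^m.$$

By the product rule, the second and third derivatives of $\phi$ have operator norms at most an absolute constant $C_\phi\ge1$. Set

$$\gamma=\frac1{10C_\phi},\qquad \theta=\sqrt{\frac{m\gamma\kappa\Lambda}{800}},\qquad \bar\mu=\frac2\kappa,\qquad \eta=\theta\bar\mu.$$

We prove $N\ge\theta/28$. If $\theta<1$, any quadratic instance will do, so assume $\theta\ge1$. Then

$$\bar\mu\le\eta\le\frac1{400},\qquad \frac{m\gamma\Lambda}{4\theta}=100\eta.\tag{13}$$

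In $\mathbb R^2$, let $u=(1,2)^T/\sqrt5$ and $A=(1-\eta)(I-uu^T)+\bar\mu uu^T$. Its entries satisfy

$$0.79\le A_{11}\le0.8,\quad 0.19\le A_{22}\le0.21,\quad A_{12}<0,\quad \operatorname{tr}A\le1.$$

For $x=(z,y)\in\mathbb R^2\times\mathbb R^m$, write $t=\sqrt{\bar\mu}\,u^Tz$, and take

$$f(z,y)=\tfrac12z^TAz+\tfrac14\|y\|^2+\gamma M^{-2}\phi(Mt,My),\qquad x_0=(\lambda_0u/\sqrt{\bar\mu},\,0).$$

To check (2), let $Q=\operatorname{diag}(A,I/2)$, and let $W$ be the linear map $x\mapsto(t,y)$. Then $\|Wh\|^2\le2\|h\|_Q^2$, and

$$|h^T(\nabla^2f(x)-Q)h|\le\frac{\|Wh\|^2}{10},\qquad h^T(\nabla^2f(x')-\nabla^2f(x))h\le\frac M{10}\|W(x'-x)\|\,\|Wh\|^2.$$

The first inequality gives $I/\kappa\preceq0.8Q\preceq\nabla^2f\preceq I$. The second gives strong self-concordance with constant $2.5^{3/2}M/10<M$. So (2) holds with $L=1$.

At a point $(z,0)$ with $0\le t\le\lambda_0$,

$$\nabla f=(Az,0),\qquad \nabla^2f=\operatorname{diag}\big(A,(\tfrac12+\gamma Mt)I\big).\tag{14}$$

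*Step 2: the form of the iterates.* For a positive definite $2\times2$ block $R$, the (XW) score of $e_i$ is $\operatorname{tr}R-\det R/R_{ii}$. So both rules prefer the larger diagonal entry of such a block. For a positive semidefinite block, both scores lie between $R_{ii}$ and $\operatorname{tr}R$.

At step $0$, $z_1=(1-\bar\mu)z_0$ and $\varepsilon_0\le\eta/100$. The second diagonal entry of $\tilde R_0$ is at least $0.79$, and all others are at most $0.51$. Hence $s_0=e_2$. Let $C_k$ denote the leading $2\times2$ block of $B_k$. Then $C_1=A+b_1e_1e_1^T$, where

$$\frac1{b_1}=\frac{0.8}{\eta+\varepsilon_0}+\frac{0.2}{1+\varepsilon_0-\bar\mu},\qquad\text{so}\qquad\eta\le b_1\le1.3\eta.$$

We show by induction that the following hold for all $k\ge1$:

- $y_k=0$, $Az_k\ge0$ entrywise, and $0\le t_k\le t_{k-1}$;
- $B_k\succeq G_k$, and $B_k$ is the direct sum of $C_k$ and a diagonal matrix;
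- $C_k=\sigma_k(A+b_ke_je_j^T)$ for some $\sigma_k\ge1$, $b_k\ge0$ and $j\in\{1,2\}$.

They hold for $k=1$. If they hold for $k$, then $A^{-1}$ and $C_k^{-1}$ are entrywise positive. With $g=Az_k$,

$$z_k-z_{k+1}=C_k^{-1}g\ge0,\qquad Az_{k+1}=(1-1/\sigma_k)g+b_ke_je_j^TC_k^{-1}g\ge0.$$

Thus $0\le t_{k+1}\le t_k$, and (14) gives $\tilde R_k\succeq0$. An update in a $y$-coordinate leaves $C_{k+1}=(1+\varepsilon_k)C_k$. An update in a $z$-coordinate annihilates one row and column of the difference, which gives the required form with $\sigma_{k+1}=1$. This completes the induction.

Lemma 2.2 now applies. It gives $(1+\varepsilon_k)\sigma_k\le1.06$ and

$$0.19\,b_k\le\det C_k\le e^{1/10}(\det A+b_1A_{22})\le1.5\eta.$$

In particular, $b_k\le8\eta$, and $\operatorname{adj}A\le\operatorname{adj}C_k\le2\operatorname{adj}A$ entrywise. Applying these matrices to $g\ge0$ yields

$$\frac{\det A}{\det C_k}\,t_k\le t_k-t_{k+1}\le\frac{2\det A}{\det C_k}\,t_k,\qquad k\ge1.\tag{15}$$

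*Step 3: the direction $e_2$ is not chosen again during the first stage.* Let $N'$ be the first index with $t_{N'}\le\lambda_0/2$. Since $\lambda_k\ge t_k$, we have $N\ge N'$.

Let $1\le k<N'$. By (15), $t_k-t_{k+1}\ge\lambda_0/(4\theta)$. By (14), passing from $R_k$ to $\tilde R_k$ therefore adds at least $\gamma\Lambda/(4\theta)$ to every diagonal entry of the $y$-block.

Some $y$-coordinate has score at least $100\eta$ at step $k$. Indeed, if $k\le m$, one of them has never been chosen and has score at least $0.49$. If $k>m$, one of them was not chosen in the preceding $m-1$ steps. It has received $m$ increments, and (13) applies.

Suppose that a $z$-coordinate is chosen at step $k$. The $z$-block of $\tilde R_k$ is $\omega A+\tilde b\,e_je_j^T$, where

$$\omega=(1+\varepsilon_k)\sigma_k-1,\qquad b_k\le\tilde b=(1+\omega)b_k\le9\eta.$$

Its trace must be at least $100\eta$, so $\omega\ge90\eta$. The block is then positive definite and its first diagonal entry is the larger. Hence $s_k=e_1$.

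*Step 4: the length of the stage.* At the first such update, $j=1$ and $b_k=b_1$. Since $\omega A_{11}+\tilde b\le\omega$,

$$b_{k+1}=\omega A_{22}-\frac{\omega^2A_{12}^2}{\omega A_{11}+\tilde b}\ge\frac{\omega A_{22}\tilde b}{\omega A_{11}+\tilde b}\ge A_{22}b_1.$$

At every later such update, $j=2$ and $b_{k+1}=\tilde b+\omega\det A/A_{11}\ge b_k$. Both before and after the first update we thus have

$$\det C_k\ge A_{11}A_{22}b_1\ge\eta/7,\qquad 1\le k<N'.$$

By (15), $t_k-t_{k+1}\le14\lambda_0/\theta$ for these $k$. The same bound holds for $k=0$. Since $t_0=\lambda_0$, we conclude that $N'\ge\theta/28$. □

**Corollary 3.1:** *Let $n\ge3$, $\kappa\ge n$ and $\Delta_0>0$. There is an instance on which GR-SR1-TR, taking feasible Quasi-Newton steps and using any initial coefficient in $[0,M]$, has $N=\Omega(\sqrt{n\kappa\Lambda})$.*

**Proof:** Rescale the instance of Theorem 3.4 and apply Lemma 3.1(a). □

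This bounds the unspecified constant in Theorem 3.3 of [1]. Suppose $\lambda_{k+1}\le Cq^k\lambda_k$ for all $k$ on this instance, and $N\ge2$. The sequence $\lambda_k$ is nonincreasing here, so $k=N-2$ gives $C\ge\frac12e^{(N-2)/(2n)}$. Any such constant therefore grows at least exponentially in $\sqrt{\kappa\Lambda/n}$.

## 4. Upper bounds with matching exponents

We return to a general $f$ satisfying (2), and take $\delta_k=M$. Let $\beta_k\ge1$ be the smallest number with $B_k\preceq\beta_kG_k$.

**Lemma 4.1:** *Put $\nu=\sqrt n$ for (XW), and $\nu=n$ for (LYZ), (RN) and the cyclic rule. Then*

$$\beta_k-1\le5\nu\kappa\Big(\kappa q^k+\sum_{j<k}q^{k-j}\varepsilon_j\Big).\tag{16}$$

**Proof:** We use (7), $S\le1/20$, and $\mu(\beta_k-1)\le\|R_k\|_F\le\operatorname{tr}R_k$.

For (XW), Theorem 2.2 of [1] states that $\|R_{k+1}\|_F\le q\|\tilde R_k\|_F$ whenever $\tilde R_k\succeq0$. Thus

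$$\|R_{k+1}\|_F\le q\big[(1+\varepsilon_k)\|R_k\|_F+2\sqrt nL\varepsilon_k\big],\qquad \|R_0\|_F\le\sqrt nL.$$

For (LYZ), the update removes the largest diagonal entry and increases none, as in [3]. So the same recursion holds for the trace, with $n$ in place of $\sqrt n$.

For (RN), apply this reasoning to $\pi_k=\sum_i(R_k)_{ii}/(G_k)_{ii}$. Together with (5), it gives

$$\pi_{k+1}\le q(1+\varepsilon_k)\big[(1+\varepsilon_k)\pi_k+2n\varepsilon_k\big],\qquad \pi_0\le n\kappa,\qquad \operatorname{tr}R_k\le L\pi_k.$$

Unrolling each of these recursions proves (16).

For the cyclic rule and $k\ge n$, every diagonal entry was set to zero within the last $n$ steps. Hence $\operatorname{tr}R_k\le2nLe^S\sum_{j=k-n}^{k-1}\varepsilon_j$. For $k<n$ we have $\beta_k\le e^S\kappa$. Both cases imply (16), because $q^n\ge1/2$. □

The cyclic rule admits a stronger estimate, because a chain can approach its endpoint gradually over many sweeps.

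**Lemma 4.2:** *For the cyclic rule, every integer $m\ge1$ and every $k\ge mn$,*

$$\beta_k\le2+\frac{5\kappa S}{m^2}.$$

**Proof:** Given $w$, put $w_{k-mn}=0$ and $w_{j+1}=w_j+(s_j^Tw)s_j/m$. This chain ends at $w_k=w$. Each of its members has the form $aw+\hat w/m$, where $0\le a\le1$ and $\hat w$ is $w$ with some entries replaced by zero. Therefore

$$\|w_j\|_{G_k}^2\le2(1+\kappa/m^2)\|w\|_{G_k}^2.$$

By (7) and Lemma 2.2, $E_j\preceq2.2\varepsilon_jG_k$. Lemma 2.1 then gives $\beta_k-1\le5S(1+\kappa/m^2)$, and $5S\le1$. □

**Theorem 4.1:** *Under (2) and (4), with $\delta_k=M$, the four upper bounds on $K$ in Table 1 hold. Under the conditions of Lemma 3.1(b), the bound for (XW) also holds for GR-SR1-TR with initial coefficient $M$.*

**Proof:** Since $\psi_k\ge\lambda_k^2/\beta_k$, (8) gives $F_{k+1}\le(1-1/(2\beta_k))F_k$. Let $K_1$ be the first index with $\sum_{k<K_1}1/\beta_k\ge16\ell$. Then

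$$\lambda_k\le\sqrt2\,(n\kappa)^{-4}\lambda_0,\qquad k\ge K_1.\tag{17}$$

For a greedy rule, choose $k_1=O(n\ell)$ with $5\nu\kappa^2q^{k_1}\le1$. Sum (16) over the next $T$ indices and use $1/(1-q)\le2n$. By the Cauchy–Schwarz inequality,

$$\sum_{k=k_1}^{k_1+T-1}\frac1{\beta_k}\ge\frac{T^2}{2T+10n\nu\kappa S}.$$

Hence $K_1=O(n\ell+\sqrt{n\nu\kappa S\ell})$.

For the cyclic rule, Lemma 4.2 gives $K_1\le mn+16\ell(2+5\kappa S/m^2)+1$. The choice $m=\lceil(\ell\kappa S/n)^{1/3}\rceil$ yields $K_1=O(n+\ell+(n^2\ell\kappa S)^{1/3})$.

After substituting (9), these bounds are at most those in Table 1. It remains to prove $K\le K_1+O(n\ell)$.

With $J$ as in Lemma 2.2, $g_{k+1}=(J-B_k)d_k$. By (5), $\lambda_{k+1}\le2(\beta_k-1+\varepsilon_k)\lambda_k$. Define

$$\tau_k=10n\kappa\Big(\kappa q^k+\sum_{j\le k}q^{k-j}\varepsilon_j\Big),\qquad \xi_k=10n\kappa M\lambda_k.$$

Then (16) and $r_k\le\lambda_k$ give

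$$\lambda_{k+1}\le\tau_k\lambda_k,\qquad \tau_{k+1}\le q\tau_k+\xi_{k+1},\qquad \tau_k\le11n\kappa^2.$$

By (17), $\xi_k\le0.15(n\kappa)^{-3}$ for $k\ge K_1$. For these $k$,

$$\tau_k+3\xi_k\le11n\kappa^2q^{k-K_1}+0.02.$$

The right side is at most $1/2$ at some index $K_2=K_1+O(n\ell)$.

Whenever $\tau_k+3\xi_k\le1/2$, we have $\xi_{k+1}\le\xi_k/2$. Since $3q>2$,

$$\tau_{k+1}+3\xi_{k+1}\le q\tau_k+2\xi_k\le q(\tau_k+3\xi_k).$$

By induction, $\tau_k\le\frac12q^{k-K_2}$ for all $k\ge K_2$. Thus $K\le K_2$. □

## 5. Conclusion

In the region (4) and in fixed dimension $n\ge3$, the three Greedy SR1 methods with the standard correction have a first stage of worst-case length $1+(\kappa\Lambda)^{1/2}$, up to logarithmic factors. The best exponent available to any coordinate rule is $1/3$, and the cyclic rule attains it. At the boundary of (4), these lengths are $\kappa^{1/2}$ and $\kappa^{1/3}$ up to logarithmic factors. For the rule of Xia and Wu, neither a smaller correction nor their Trust Region framework removes the square-root lower bound.

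The lower bounds concern iteration (3), which takes a step after every update. They are not oracle bounds: $n$ coordinate updates at a fixed point recover its Hessian exactly. The sharp powers of $n$ and $\ell$, and the behavior outside (4), remain open.
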